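\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{{\top}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\n}{\bm n}
\newcommand{\vT}{\mathrm{vT}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

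\title{A Self-Consistent Van Trees Inequality and Minimax Rates for Heterogeneous Private Federated Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private federated linear regression with Gaussian designs, where every client has its own design covariance, noise level, sample size and privacy budget.
Existing van Trees bounds are calibrated to the label noise and vanish with it.
We prove a van Trees inequality in which a client's noise variance is increased by the part of the current uncertainty about the parameter that its own sample cannot resolve.
That uncertainty is measured by the Fisher information of the transcript, so the bound is a fixed point problem for fully interactive protocols and a \(k\)-step recursion for \(k\)-round protocols.
We also construct a protocol that follows the recursion.
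The two bounds match up to polylogarithmic factors in the risk and the sample sizes, for arbitrary covariances and every number of rounds, whenever each client has few samples, or at least as many samples as the rank of its design, or a bounded signal-to-noise ratio.
In the last two regimes the matrix bound of Cai and Li is attained in one round.
Outside them it can be too small by a polynomial factor, and interaction is necessary even for identical isotropic clients.
The proof shows that a private message is highly informative only near a short list of parameter values, and then uses Hardy's inequality to bound the posterior mass near that list.
\end{abstract}

\noindent\textbf{Keywords:} differential privacy, federated learning, van Trees inequality, Hardy inequality, round complexity

\section{Introduction}

In federated learning under differential privacy (DP), clients help to estimate a common parameter by sending public messages that protect each of their records.
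The clients usually differ in how much data they hold, how much privacy they require, and which directions their covariates cover.
The statistical problem is to determine what accuracy these resources allow and how much interaction is needed to reach it.

Cai and Li~\cite{CL} proved a van Trees inequality that holds under arbitrary public interaction and sample reuse.
Its matrix form allows client \(l\) to contribute the Fisher information
\begin{equation}\label{eq:CL}
 \frac{n_l}{\sigma_l^2}\,\Sigma_l^{1/2}B_l\Sigma_l^{1/2},
 \qquad 0\preceq B_l\preceq I,\qquad \Tr B_l\lesssim\rho_ln_l,
\end{equation}
to a regression problem with design covariance \(\Sigma_l\), noise variance \(\sigma_l^2\), sample size \(n_l\) and privacy budget \(\rho_l\).
They compare the resulting bounds with known procedures in several structured examples.
Their work leaves open whether \eqref{eq:CL} describes the minimax risk for general designs, and how many rounds are needed when it does.

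There is a reason to doubt that it always does.
A typical private procedure clips the residual \(Y-Z^\T\theta_0\) at a public estimate \(\theta_0\), and it adds noise in proportion to the clipping level.
The residual contains \(Z^\T(\theta-\theta_0)\), which may be much larger than the label noise.
The client therefore pays for what the federation has not yet learned.
No bound on Fisher information that holds for all mechanisms at each fixed \(\theta\) can detect this cost, because a mechanism that happens to be centered at \(\theta\) avoids it.
A lower bound has to use the fact that the protocol does not know \(\theta\), which is also the conclusion to be proved.

\subsection{Our contributions}

We turn this circularity into an inequality.
Let \(J\) be the Bayesian Fisher information of the transcript.
We show that, up to logarithmic factors, the trace constraint in \eqref{eq:CL} remains valid when \(\sigma_l^2\) is replaced by
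\begin{equation}\label{eq:effective}
 \sigma_l^2+\sum_{j>n_l}\lambda_j\bigl(\Sigma_l^{1/2}J^{-1}\Sigma_l^{1/2}\bigr).
\end{equation}
The sum is the prediction uncertainty that remains after the client has used its own data to remove the \(n_l\) worst directions.
For messages sent in round \(t\), the matrix \(J\) can be taken from round \(t-1\).
The result covers all public transcript protocols (Theorems~\ref{thm:contraction} and~\ref{thm:lower}).

We then construct a protocol that realizes any allocation \eqref{eq:CL} at the noise level \eqref{eq:effective} (Theorem~\ref{thm:upper}).
The covariances need not commute or have full rank.
The loss is any quadratic form, and the parameter set is any bounded intersection of finitely many centered ellipsoids.
The sample sizes in the two bounds differ by polylogarithmic factors and by a clientwise factor \(\eta_l\), defined in \eqref{eq:eta}.
This factor is bounded for clients with few samples, for clients with many samples, and for clients with a bounded signal-to-noise ratio.
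We do not remove it for the remaining clients in general, although it is absent from the isotropic result.

Table~\ref{tab:rates} lists the main consequences.
They include a strict hierarchy in the number of rounds for ordinary isotropic regression.
We also show that clients whose data do not depend on a target coefficient can reduce its minimax risk by a polynomial factor.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}Xll@{}}
\toprule
Problem & Lower bound from \cite{CL} & Minimax risk\\
\midrule
Arbitrary designs; each client has bounded signal-to-noise ratio or \(n_l\ge\rank\Sigma_l\) & \(\Phi^{\vT}\) & \(\Phi^{\vT}\), in one round\\
Arbitrary designs and signal strength; \(\rho_ln_l\approx1\); \(k\) rounds & \(\Phi^{\vT}\) & \(\Phi_k\)\\
Isotropic design, \(n\ll d\), \(\delta\ll1\); \(k\) rounds & \(R^2\wedge\sigma^2\delta\) & \(R^2\wedge(\sigma^2\delta+R^2\delta^k)\)\\
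Isotropic design, \(n\ll d\), \(\delta\gg1\); any interaction & \(R^2\wedge\sigma^2\delta\) & \(R^2\)\\
\bottomrule
\end{tabularx}
\caption{Rates under Assumption~\ref{ass}, ignoring logarithmic factors in the risk and in the sample sizes.
The programs \(\Phi^{\vT}\) and \(\Phi_k\) are defined in Section~\ref{sec:program}.
In the last two rows, \(m\) clients hold \(n\) samples each, \(\|\theta\|_2\le R\), and \(\delta=d^2/(\rho mn^2)\).}
\label{tab:rates}
\end{table}

\subsection{Related work}

\paragraph{Information bounds for distributed estimation}
Fisher information bounds under communication and local privacy constraints were developed in \cite{BHO,BCO}, and \cite{ACST} gives a related method for interactive protocols.
Federated private estimation is studied in \cite{CCV,LTFY,APP}.
The closest work is \cite{CL}, from which we take the protocol model and the decomposition of transcript information over clients.
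The contraction step in \cite{CL} is applied at each parameter value separately.
Ours holds only after averaging over the prior, and its right side involves the transcript information itself.

\paragraph{The role of interaction}
Smith, Thakurta and Upadhyay~\cite{STU} asked whether private distributed learning needs interaction.
Separations are known for several problems in the local model \cite{JMNR,DF}.
The role of interaction in vertical federated regression, where the coordinates of each record are divided among parties, is studied in \cite{ACC}.
Our clients hold complete records.
Lower bounds for noiseless regression under memory constraints \cite{SSV,DKS} share our concern with obstructions that survive without label noise, but they restrict a different resource.

\paragraph{Regression and private algorithms}
Without privacy, Pathak, Wainwright and Xiao~\cite{PWX} characterize the minimax risk over an ellipsoid by a supremum over prior covariances, and our formula has the same outer form.
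Eigenvalue tail sums appear in the theory of benign overfitting \cite{BLLT}.
Our protocol uses clipping at the residual scale \cite{VTJ}, iterative localization \cite{BDKU}, and Lipschitz extensions of stable statistics \cite{KNRS,CD,LRSS}.
The lower bound adapts the near-orthogonality argument for statistical queries \cite{Blum} and the superharmonic function proof of Hardy's inequality \cite{Davies}.

\paragraph{Notation}
The letters \(c,C\) and the symbols \(\lesssim,\gtrsim\) involve universal constants only.
We write \(|\cdot|\) for the Euclidean norm, \(\|x\|_W^2=x^\T Wx\), and \(\preceq\) for the positive semidefinite order.
Eigenvalues \(\lambda_1\ge\lambda_2\ge\cdots\) are listed in decreasing order.

\section{Federated Learning Setup}

Client \(l\in\{1,\ldots,m\}\) holds \(n_l\) records \(X_i^{(l)}=(Z_i^{(l)},Y_i^{(l)})\), where
\[
 Y_i^{(l)}=(Z_i^{(l)})^\T\theta+\sigma_l\xi_i^{(l)},\qquad
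 Z_i^{(l)}\sim\cN(0,\Sigma_l),\qquad \xi_i^{(l)}\sim\cN(0,1).
\]
All covariates and noise variables are independent.
The matrices \(\Sigma_l\ne0\) and the numbers \(\sigma_l>0\) are known.
The loss is \(\|\hat\theta-\theta\|_W^2\) for a given \(W\succeq0\), and the parameter set is
\[
 \Theta=\{\theta\in\R^d:\theta^\T K_i\theta\le1,\ i=1,\ldots,q\},
 \qquad K_i\succeq0,\quad \textstyle\sum_iK_i\succ0 .
\]
Balls, cubes and Sobolev ellipsoids are examples.

We use the protocols of \cite{CL}.
The transcript begins with a public random record \(G_0\).
In round \(t\), the clients simultaneously publish messages \(G_t^{(l)}\).
A message may depend on the client's whole dataset, its private history and randomness, and the earlier transcript \(G_{<t}\).
The server may then append a randomized function of the public record.
There are no hidden channels or shared secrets, and all spaces are standard Borel.

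\begin{definition}[zCDP federated protocol \cite{BS,CL}]
A protocol is \(\bm\rho\)-zCDP if, whenever two datasets differ in one record of client \(l\), the R\'enyi divergence of order \(\alpha\) between the two laws of the complete transcript is at most \(\alpha\rho_l\) for every \(\alpha>1\).
\end{definition}

For \(\n=(n_1,\ldots,n_m)\), define
\[
 \Risk_k(\n)=\inf\sup_{\theta\in\Theta}\E_\theta\|\hat\theta(G)-\theta\|_W^2 ,
\]
where the infimum is over estimators and \(\bm\rho\)-zCDP protocols with at most \(k\) rounds.
The fully interactive risk is \(\Risk_\infty=\inf_k\Risk_k\).
The admissible prior covariances and the signal-to-noise ratios are
\[
 \cO=\{\Omega\succ0:\Tr(K_i\Omega)\le1\text{ for all }i\},
 \qquad
 \gamma_l=\sup_{\Omega\in\cO}\frac{\Tr(\Sigma_l\Omega)}{\sigma_l^2}.
\]
For \(\theta\in\Theta\), the matrix \(\theta\theta^\T\) lies in the compact set \(\overline{\cO}\), so \(\|\theta\|_{\Sigma_l}^2\le\gamma_l\sigma_l^2\).

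\begin{assumption}[Problem size and privacy range]\label{ass}
The number \(N\) exceeds a sufficiently large universal constant and is at least \(d\), \(q\), \(\sum_ln_l\) and \(\max_l\gamma_l\).
With \(L=\log N\), the budgets satisfy
\[
 \frac1{n_lL}\le\rho_l\le\frac1L .
\]
\end{assumption}

This range corresponds to \((\epsilon_l,1/N)\)-DP with \(n_l^{-1/2}\lesssim\epsilon_l\lesssim1\).
Assumption~\ref{ass} is in force throughout.
For the lower bounds, the condition \(\rho_l\ge1/(n_lL)\) can be weakened to \(\rho_l\ge N^{-2}\).
We put
\[
 \Lambda=\lceil L^6\rceil,\qquad k_*=\lceil6L\rceil .
\]
Logarithmic exponents have not been optimized.

\section{Self-Consistent van Trees Bounds}

We first define the variational problem and then state the lower and upper bounds.
Their proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.

\subsection{The information recursion}\label{sec:program}

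For \(J\succ0\) and an integer \(n\), let
\[
 \tau_n(\Sigma,J)=\sum_{j>n}\lambda_j(\Sigma^{1/2}J^{-1}\Sigma^{1/2}),
 \qquad
 s_l^2(n,J)=\sigma_l^2+\tau_n(\Sigma_l,J).
\]
The contributions available to client \(l\) with \(n\) samples, when the public information is \(J\), form the set
\begin{equation}\label{eq:A}
 \cA_l(n,J)=\Bigl\{\Sigma_l^{1/2}M\Sigma_l^{1/2}:\
 0\preceq M\preceq\frac{n}{s_l^2(n,J)}I,\quad
 \Tr M\le\frac{\rho_ln^2}{s_l^2(n,J)}\Bigr\}.
\end{equation}
This set grows with \(n\) and with \(J\).

\begin{definition}[Self-consistent programs]\label{def:Phi}
Fix \(\Omega\in\cO\).
For finite \(k\), a matrix \(J_k\) is \emph{feasible} if it ends a sequence
\[
 J_0=\Omega^{-1},\qquad
 J_t=\Omega^{-1}+\sum_{l=1}^mA_{l,t},\qquad A_{l,t}\in\cA_l(n_l,J_{t-1}).
\]
A matrix \(J_\infty\) is \emph{feasible} if \(J_\infty=\Omega^{-1}+\sum_lA_l\) with \(A_l\in\cA_l(n_l,J_\infty)\).
For \(1\le k\le\infty\), set
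\[
 \Phi_k(\n)=\sup_{\Omega\in\cO}\ \inf_{J_k\text{ feasible}}\Tr(WJ_k^{-1}).
\]
\end{definition}

If \(s_l^2\) is replaced by \(\sigma_l^2\) in \eqref{eq:A}, the value no longer depends on \(k\).
We denote it by \(\Phi^{\vT}(\n)\).
Up to a constant, this is the matrix bound of \cite[Theorem 3.5]{CL}, written for the loss \(W\) and optimized over the prior covariance.

\subsection{Lower bound}

Let \(\theta\sim\cN(0,\Omega)\) with \(\Omega\in\cO\), and let \(S_l\) be the score of client \(l\)'s raw data.
For a given protocol, put
\begin{equation}\label{eq:info}
 U_{l,t}=\E[S_l\mid G_{\le t},\theta],\qquad
 A_{l,t}=\E[U_{l,t}U_{l,t}^\T],\qquad
 J_t=\Omega^{-1}+\sum_lA_{l,t}.
\end{equation}
By \cite[Corollary A.4]{CL}, \(J_t\) is the Bayesian Fisher information after \(t\) rounds.
Let \(\nu_l=2n_l+2\lceil L\rceil+8\).
For a universal constant \(C_0\ge1\), define
\[
 \cA_l^+(J)=\Bigl\{\Sigma_l^{1/2}M\Sigma_l^{1/2}:\
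 0\preceq M\preceq\frac{n_l}{\sigma_l^2}I,\quad
 \Tr M\le\frac{C_0L^3\rho_ln_l^2}{\sigma_l^2+\tau_{\nu_l}(\Sigma_l,J)}\Bigr\}.
\]

\begin{theorem}[Self-consistent information contraction]\label{thm:contraction}
For every \(\bm\rho\)-zCDP protocol, every client \(l\) and every round \(t\ge1\), the matrices in \eqref{eq:info} satisfy
\[
 A_{l,t}\in\cA_l^+(J_{t-1})\subseteq\cA_l^+(J_t).
\]
\end{theorem}

The matrix \(A_{l,t}\) accounts for all of the client's messages through round \(t\).
Thus no factor is lost as the number of rounds grows.

Let \(\Phi_k^+(\n)\) be the program of Definition~\ref{def:Phi} with the sets \(\cA_l^+\).
Define
\begin{equation}\label{eq:eta}
 \eta_l=\Bigl\lceil\min\Bigl\{\rho_ln_l,\ \frac{\rank\Sigma_l}{n_l},\ \gamma_l\Bigr\}\Bigr\rceil,
 \qquad \bm\eta\n=(\eta_ln_l)_{l\le m}.
\end{equation}

\begin{theorem}[Self-consistent van Trees inequality]\label{thm:lower}
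For \(1\le k\le\infty\),
\[
 \Risk_k(\n)\gtrsim L^{-1}\Phi_k^+(\n)\ge L^{-1}\Phi_k(\Lambda\bm\eta\n).
\]
\end{theorem}

\subsection{Matching protocol}

\begin{theorem}[Attainability]\label{thm:upper}
Let \(\n'\) be an integer vector with \(n_l'\ge n_l\) and \(\sum_ln_l'\le N^3\).
Then
\[
 \Risk_k(\Lambda\n')\lesssim\Phi_k(\n')\quad(1\le k\le k_*),
 \qquad
 \Risk_{k_*}(\Lambda\n')\lesssim\Phi_\infty(\n').
\]
The protocols use each record in only one round.
\end{theorem}

The next statement combines the two theorems, with \(\n'=\n\) and with \(\n'=\Lambda\bm\eta\n\).

\begin{corollary}[Minimax characterization]\label{cor:main}
For \(k\le k_*\) and for \(k=\infty\),
\[
 L^{-1}\Phi_k(\Lambda\bm\eta\n)\lesssim\Risk_k(\n),
 \qquad
 \Risk_k(\Lambda\n)\lesssim\Phi_k(\n).
\]
Moreover, \(\Risk_{k_*}(\Lambda^2\bm\eta\n)\lesssim L\,\Risk_\infty(\n)\).
\end{corollary}

\subsection{Discussion}

\subsubsection{Form of the comparison}
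The logarithmic slack is placed in the sample sizes because the risk has thresholds.
In Proposition~\ref{prop:iso} below, a polylogarithmic change in \(n\) can move the fully interactive risk from about \(R^2\) to below \(\sigma^2\).

\subsubsection{Effect of interaction}
In the recursion, earlier rounds help only by lowering the effective noise of later ones.
When the \(\eta_l\) are bounded, Corollary~\ref{cor:main} shows that this accounts for the whole benefit of interaction, up to logarithmic factors.
In that case \(O(\log N)\) rounds with fresh samples are as good as arbitrarily many rounds with sample reuse.

\subsubsection{The remaining gap}
Apart from logarithmic factors, \(\cA_l^+\) differs from \(\cA_l\) in one respect.
Its bound on the operator norm of \(M\) uses \(\sigma_l^2\) and not the effective noise.
The factor \(\eta_l\) pays for this difference.
It is large only when \(\rho_l^{-1}\ll n_l\ll\rank\Sigma_l\) and \(\gamma_l\gg1\).
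Even then, the difference matters only for allocations that concentrate the client's budget on fewer than about \(\rho_ln_l\) directions.
Otherwise one can use \(\Phi_k^+\) directly, as we do for isotropic designs.

\section{Applications}

The derivations for this section are in Appendix~\ref{app:applications}.

\subsection{Tightness of the Matrix van Trees Bound}

\begin{proposition}[One round suffices]\label{prop:tight}
Suppose that every client satisfies \(\gamma_l\le1\) or \(n_l\ge\rank\Sigma_l\).
Then
\[
 L^{-1}\Phi^{\vT}(\n)\lesssim\Risk_\infty(\n),
 \qquad
 \Risk_1(2\Lambda\n)\lesssim\Phi^{\vT}(\n).
\]
\end{proposition}

The first inequality follows from the contraction theorem of \cite{CL}.
The second shows that their bound is attainable for any arrangement of the designs, including oblique and ill-conditioned ones.

\subsection{Isotropic Linear Regression}

Let \(\Sigma_l=W=I_d\), \(n_l=n\), \(\rho_l=\rho\) and \(\sigma_l=\sigma\).
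Let \(\Theta\) be the ball of radius \(R\) or the cube \([-R/\sqrt d,R/\sqrt d]^d\).
Put
\[
 \delta=\frac{d^2}{\rho mn^2},\qquad \delta_-=\frac{\delta}{8C_0L^3}.
\]

\begin{proposition}[Accuracy and number of rounds]\label{prop:iso}
Suppose that \(d\ge4n+4\lceil L\rceil+16\).
For every finite \(k\ge1\),
\[
 \Risk_k(\n)\gtrsim L^{-1}\min\bigl\{R^2,\ \sigma^2\delta_-+R^2\delta_-^k\bigr\}.
\]
If \(\delta\le1/2\), then \(\Risk_k(\Lambda\n)\lesssim\min\{R^2,\ \sigma^2\delta+R^2\delta^k\}\).
\end{proposition}

Consider \(\Theta=[-1,1]^d\) and \(\sigma=1\), a case covered by \cite[Proposition 4.3]{CL}, with \(N\) polynomial in \(d\) and \(n\ll d\).
The lower bound given there is \(d\wedge\delta\).
If \(\delta=d^{a}\) with \(0<a<1\), the true risk is \(d\) up to a logarithmic factor, under any amount of interaction.
If \(\delta=d^{-a}\) with \(a>0\), the bound of \cite{CL} is attained up to logarithmic factors, and this takes exactly \(\lceil1+1/a\rceil\) rounds.
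One-round protocols then lose a factor of about \(d\).

\subsection{Clients Orthogonal to the Target}

Write \(\theta=(\alpha,\beta)\in\R\times\R^p\), with \(|\alpha|\le1\), \(|\beta|\le R\) and loss \((\hat\alpha-\alpha)^2\).
There are \(m_1\) clients with covariance \(I_{1+p}\) and \(m_2\) clients with covariance \(\operatorname{diag}(0,I_p)\).
Take \(n_l=1\), \(\sigma_l=1\) and \(\rho_l=\rho=1/L\).

\begin{proposition}[Help from orthogonal designs]\label{prop:help}
Suppose that \(p\ge4\lceil L\rceil+20\) and \(1\le R^2\le\rho m_1\le p^2/(8C_0L^3)\).
Then
\[
 \Risk_\infty(\n)\gtrsim\frac{R^2}{L^4\rho m_1}\quad\text{if }m_2=0,
 \qquad
 \Risk_2(\Lambda\n)\lesssim\frac1{\rho m_1}\quad\text{if }\rho m_2\ge p^2R^2 .
\]
\end{proposition}

The data of the second group do not depend on \(\alpha\), and \(\Phi^{\vT}\) is of order \(1/(\rho m_1)\) in both cases.
These clients help by learning the nuisance \(\beta\), which the first group otherwise experiences as noise.

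\section{Conclusion}

What a client can communicate privately depends on how much is already known.
We have expressed this dependence as a closed inequality for the Fisher information of the transcript, and we have given a protocol that follows the resulting recursion.
Together these results identify regimes in which the matrix van Trees bound is sharp, show that it can fail polynomially elsewhere, and quantify the value of each additional round.

Several questions remain.
The most immediate is whether the factor \(\eta_l\) can be removed in general.
Our arguments also use Gaussian designs with known covariances.
Finally, the protocol uses an extension formula with exponentially many terms and a minimax choice of allocation, so it establishes statistical attainability only.

\appendix

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{The transcript likelihood}

We first record the product structure established in \cite[Appendix A.2]{CL}.
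After the private histories are integrated out, the messages of round \(t\) are conditionally independent given the data and \(G_{<t}\).
The kernel of client \(l\) depends only on \(x^{(l)}\) and \(g_{<t}\).
By zCDP, the transcript laws under all datasets are mutually absolutely continuous.
Take jointly measurable derivatives of the kernels with respect to those of the all-zero dataset.
The conditional density of \(G_{\le t}\) given the data is then
\begin{equation}\label{eq:product}
 \prod_{l=1}^m\mathsf K_{l,t}(g\mid x^{(l)}),
\end{equation}
where \(\mathsf K_{l,t}\) is almost everywhere positive and involves \(g\) only through \((g_{<t},g_t^{(l)})\).

Let \(p_{l,t}(g;\theta)=\E_\theta\mathsf K_{l,t}(g\mid X^{(l)})\).
For almost every \(g\), this function is positive and continuously differentiable in \(\theta\).
To see this, let \(\mu\) be a mixture of the laws of \(X^{(l)}\) over a countable dense set of parameters.
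The density of \(X^{(l)}\) with respect to \(\mu\) is continuously differentiable in \(\theta\) as an element of \(L^2(\mu)\).
Group privacy \cite{BS} bounds the second moment of \(\mathsf K_{l,t}(\cdot\mid x)\) under the reference law by \(e^{2\rho_ln_l^2}\).
Hence \(\mathsf K_{l,t}(g\mid\cdot)\in L^2(\mu)\) for almost every \(g\), which gives the claim.

It follows that \(U_{l,t}=\nabla_\theta\log p_{l,t}\).
By \eqref{eq:product}, the datasets are independent given \((G_{\le t},\theta)\).
Therefore, as in \cite{CL},
\begin{equation}\label{eq:orth}
 \E_\theta U_{l,t}=0,\qquad
 \E_\theta[U_{l,t}U_{l',t}^\T]=\E_\theta[S_lS_{l'}^\T]=0\quad(l\ne l').
\end{equation}

\subsection{Gradients of bounded queries}

Let \(P_u\) be the law of \((z,y)\), where \(y=z^\T u+\xi\) and the variables \(z\sim\cN(0,I_r)\) and \(\xi\sim\cN(0,1)\) are independent.
Write \(F_f(u)=\int f\dd P_u\).
The score \(z\xi\) has identity covariance, so
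\begin{equation}\label{eq:bessel}
 \nabla F_f(u)=\E_{P_u}[fz\xi],\qquad |\nabla F_f(u)|^2\le\E_{P_u}f^2 .
\end{equation}
The next lemma shows that this bound can be approached only near a few points.
Their number does not depend on the dimension.

\begin{lemma}[A short list of centers]\label{lem:list}
Let \(|f|\le1\).
There is a set \(\cC\subset\R^r\) with \(1\le|\cC|\le N^5\) such that
\[
 |\nabla F_f(u)|^2\le\frac{CL}{1+\dist(u,\cC)^2}\qquad\text{for all }|u|\le N .
\]
If \(f\) depends measurably on a parameter, then \(\cC\) can be chosen measurably in that parameter.
\end{lemma}

\begin{proof}
Let \(f_0=f\mathbf 1\{|y|\le N^2\}\).
For \(|u|\le N\), Chebyshev's inequality and \eqref{eq:bessel} give \(|\nabla F_f-\nabla F_{f_0}|\le2/N\).
We use the inner product of \(L^2(\cN(0,I_r)\otimes\mathrm dy)\), in which \(\|f_0\|^2\le2N^2\).
With \(\varphi\) the standard normal density and \(\psi=-\varphi'\),
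\[
 \nabla F_{f_0}(u)=\E_z\int z\,\psi(y-z^\T u)f_0(z,y)\dd y .
\]

Fix a dyadic scale \(w\in\{1,2,4,\ldots\}\) with \(w\le N\), and put \(a=w/\sqrt{24L}\).
Let \(\chi:\R\to[0,1]\) be a fixed smooth even function that equals one on \([-1,1]\) and vanishes outside \([-2,2]\).
Let \(k_a\) have Fourier transform \(\chi(a\omega)\), and split
\[
 \psi=\psi_{\rm lo}+\psi_{\rm hi},\qquad \psi_{\rm lo}=\psi*k_a=-\varphi*k_a' .
\]
We have \(\|\psi_{\rm lo}\|_1\le\|k_a'\|_1=C/a\).
Testing against unit vectors shows that \(\psi_{\rm lo}\) contributes a vector of norm at most \(C\sqrt L/w\) to the gradient.
Denote the contribution of \(\psi_{\rm hi}\) by \(D_w(u)\).

For a unit vector \(v\), let \(h_{u,v}(z,y)=(v^\T z)\psi_{\rm hi}(y-z^\T u)\), so that \(v^\T D_w(u)=\langle f_0,h_{u,v}\rangle\).
Since \(\|\psi_{\rm hi}\|_2^2\le\|\psi\|_2^2\le1/2\), we have \(\|h_{u,v}\|\le1\).
For \(b=u-u'\), Plancherel's identity in \(y\) and Gaussian integration in \(z\) give
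\[
 \langle h_{u,v},h_{u',v'}\rangle
 =\frac1{2\pi}\int|\widehat\psi_{\rm hi}(\omega)|^2
 \bigl\{v^\T v'-\omega^2(v^\T b)(v'^\T b)\bigr\}e^{-\omega^2|b|^2/2}\dd\omega .
\]
The integrand vanishes for \(|\omega|\le1/a\), and \((1+x)e^{-x/2}\le2e^{-x/4}\) for \(x\ge0\).
Hence
\[
 |\langle h_{u,v},h_{u',v'}\rangle|\le e^{-w^2/(4a^2)}=N^{-6}
 \qquad\text{if }|u-u'|\ge w .
\]

Let \(E_w=\{u:|u|\le N,\ |D_w(u)|>1/N\}\).
Suppose that \(u_1,\ldots,u_M\in E_w\) have pairwise distances at least \(w\), and let \(v_j\) be the direction of \(D_w(u_j)\).
Then
\[
 \frac{M^2}{N^2}\le\Bigl\langle f_0,\sum_jh_{u_j,v_j}\Bigr\rangle^2\le2N^2(M+M^2N^{-6}),
\]
so \(M\le4N^4\).
The function \(D_w\) is continuous.
Greedy selection from a fixed countable dense subset of the ball therefore produces, measurably, at most \(4N^4\) points such that every point of \(E_w\) is within distance \(w\) of one of them.

Let \(\cC\) consist of the origin and these points for all \(w\).
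If \(|u|\le N\) and \(d_u=\dist(u,\cC)>1\), choose a dyadic \(w\in[d_u/2,d_u)\).
Then \(u\notin E_w\), and \(d_u\le N\) gives
\[
 |\nabla F_f(u)|\le C\sqrt L/w+3/N\lesssim\sqrt L/d_u .
\]
If \(d_u\le1\), use \eqref{eq:bessel}.
\end{proof}

\subsection{Posterior mass near a list}

\begin{lemma}[Hardy inequality with several centers]\label{lem:hardy}
Let \(x\in\R^r\), \(r\ge3\), have a positive continuously differentiable density with score \(\zeta\).
For every set \(\cC\) of \(M\ge1\) points,
\[
 \E\frac1{\dist(x,\cC)^2}\le\frac{M^{4/(r-2)}}{(r-2)^2}\,\E|\zeta|^2 .
\]
\end{lemma}

\begin{proof}
We may assume that \(\E|\zeta|^2<\infty\).
Write \(\cC=\{x_1,\ldots,x_M\}\).
Let \(p=(r-2)/2\), \(a_j=(\epsilon+|x-x_j|^2)^{-1}\) with \(\epsilon>0\), and \(h=\sum_ja_j^{p/2}\).
Differentiation gives \(-\Delta a_j^{p/2}\ge p(r-2-p)a_j^{p/2+1}=p^2a_j^{p/2+1}\).
By the power mean inequality,
\[
 -\frac{\Delta h}h\ge p^2\frac{\sum_ja_j^{p/2+1}}{\sum_ja_j^{p/2}}
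 \ge p^2\Bigl(\frac hM\Bigr)^{2/p}\ge p^2M^{-2/p}\max_ja_j .
\]
The field \(V=-\nabla\log h\) is bounded and has bounded derivatives.
Integration by parts gives
\[
 \E\Bigl[-\frac{\Delta h}h\Bigr]=\E[\operatorname{div}V-|V|^2]=\E[-V^\T\zeta-|V|^2]\le\tfrac14\E|\zeta|^2 .
\]
Now let \(\epsilon\downarrow0\).
\end{proof}

Let \(\mathcal V=(G_{<t},X^{(l)},G_t^{(l)})\), the view of client \(l\) when it sends its message in round \(t\).

\begin{lemma}[Uncertainty given a client's view]\label{lem:view}
Let \(\cC\subset\R^d\) be a measurable function of \(\mathcal V\) with \(1\le|\cC|\le N^5\).
Then
\[
 \E\max_{\theta'\in\cC}\|\theta-\theta'\|_{\Sigma_l}^{-2}
 \le\frac{CL}{\tau_{\nu_l}(\Sigma_l,J_{t-1})}.
\]
\end{lemma}

\begin{proof}
Write \(J=J_{t-1}\) and \(n=n_l\), and let \(\pi\) be the prior density.
By \eqref{eq:product}, the density of \(\theta\) given \(\mathcal V\) is proportional to
\[
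 \pi(\theta)\prod_{l'\ne l}p_{l',t-1}(G_{<t};\theta)
 \prod_{i=1}^n\varphi\Bigl(\frac{Y_i^{(l)}-(Z_i^{(l)})^\T\theta}{\sigma_l}\Bigr).
\]
In directions orthogonal to all \(Z_i^{(l)}\), its score agrees with
\(\zeta=\nabla\log\pi+\sum_{l'\ne l}U_{l',t-1}\).
By \eqref{eq:orth}, \(\E\zeta\zeta^\T\preceq J\).

Use the coordinates \(x=J^{1/2}\theta\).
Let \(\lambda_j\) be the eigenvalues of \(J^{-1/2}\Sigma_lJ^{-1/2}\), which are those defining \(\tau\).
Fix \(r>\nu_l\) with \(\lambda_r>0\); if there is no such \(r\), the claim is vacuous.
Let \(E\) be the span of the first \(r\) eigenvectors.
Choose, measurably in the client's covariates, a subspace \(E'\subset E\) of dimension \(r-n\) that is orthogonal to every \(J^{-1/2}Z_i^{(l)}\).
Writing \(\Pi\) for orthogonal projections, we have
\[
 \|\theta-\theta'\|_{\Sigma_l}^2\ge\lambda_r|\Pi_{E'}(x-x')|^2,
 \qquad
 \E|\Pi_{E'}J^{-1/2}\zeta|^2\le\E|\Pi_EJ^{-1/2}\zeta|^2\le r .
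\]
The last step uses that \(E\) is deterministic.

Conditionally on \(\mathcal V\) and \(x-\Pi_{E'}x\), the vector \(\Pi_{E'}x\) has score \(\Pi_{E'}J^{-1/2}\zeta\).
Apply Lemma~\ref{lem:hardy} to it and average.
Since \(r-n-2\ge\max\{L,r/4\}\), the expectation in the statement is at most \(C/(r\lambda_r)\).
Finally, \(\tau_{\nu_l}\le(1+\log d)\max_{r>\nu_l}r\lambda_r\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:contraction}}

The sequence \(U_{l,t}\) is a martingale in \(t\), so \(J_{t-1}\preceq J_t\).
This proves the inclusion between the two sets.

Fix \(l\) and \(t\), and drop the index \(l\).
Write \(Z_i=\Sigma^{1/2}z_i\), with \(z_i\) standard normal on the range of \(\Sigma\), and put \(u=\Sigma^{1/2}\theta/\sigma\).
We identify record \(i\) with \((z_i,Y_i/\sigma)\), whose law is \(P_u\).
Then \(A_{l,t}=\Sigma^{1/2}M\Sigma^{1/2}\), where \(\sigma^2M\) is the second moment matrix of \(\sum_i\E[z_i\xi_i\mid G_{\le t},\theta]\).
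Let \(X_{-i}\) denote the client's other records.
The inequalities of Jensen and Cauchy--Schwarz give
\[
 M\preceq\frac n{\sigma^2}I,\qquad
 \Tr M\le\frac{n^2}{\sigma^2}\max_i\E|V_i|^2,
 \qquad V_i=\E[z_i\xi_i\mid G_{\le t},X_{-i},\theta].
\]
Put \(\kappa=\sigma^2/\{\sigma^2+\tau_\nu(\Sigma,J_{t-1})\}\).
Since \(J_{t-1}\succeq\Omega^{-1}\), we have \(\kappa\ge1/(1+N)\).
It remains to show that
\begin{equation}\label{eq:goal}
 \E|V_i|^2\lesssim L^3\rho\kappa .
\end{equation}

\emph{Reduction to a bounded query.}
Define
\[
 H(g,x)=\frac{\mathsf K_{l,t}(g\mid x,X_{-i})}{\mathsf K_{l,t}(g\mid0,X_{-i})}.
\]
Condition on \(\theta\) and on all records of all clients except the record under study.
Let \(Q_x\) be the law of \(G_{\le t}\) when that record equals \(x\).
By \eqref{eq:product}, \(H(\cdot,x)=\mathrm dQ_x/\mathrm dQ_0\).
The actual conditional law of \(G_{\le t}\) has density \(F_H=F_{H(g,\cdot)}(u)\) with respect to \(Q_0\), and \(V_i=\nabla F_H/F_H\).

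Let \(\epsilon=21\sqrt{\rho L}\), so that \(\epsilon\le21\).
Let \(f\) be \(H\) clipped to \([e^{-\epsilon},e^\epsilon]\), and put \(\tilde f=H-f\).
For \(\alpha=\sqrt{L/\rho}\ge1\), the zCDP condition in both directions gives, for every \(x\),
\begin{equation}\label{eq:trunc}
 \E_{Q_0}\tilde f^2\le e^{-\alpha\epsilon}\E_{Q_0}[H^{\alpha+2}+H^{-\alpha}]
 \le2e^{-\alpha\epsilon+(\alpha+2)^2\rho}\le2N^{-12}.
\end{equation}

Consider the event \(\mathcal B=\{F_H<e^{-\epsilon}/2\}\).
On this event \(|F_{\tilde f}|\ge e^{-\epsilon}/2\), so \(Q_0(\mathcal B)\lesssim N^{-12}\) by \eqref{eq:trunc}.
Its actual probability is no larger, because \(F_H<1\) there.
Hence
\[
 \E[|V_i|^2\mathbf 1_{\mathcal B}]\le(\E|z_i\xi_i|^4)^{1/2}\PP(\mathcal B)^{1/2}\lesssim N^{-5}.
\]
Outside \(\mathcal B\) we have \(|V_i|^2\lesssim|\nabla F_f|^2+|\nabla F_{\tilde f}|^2/F_H\).
The last term has expectation at most \(2N^{-12}\), by \eqref{eq:bessel} and \eqref{eq:trunc}.
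Removing the conditioning gives
\begin{equation}\label{eq:reduced}
 \E|V_i|^2\lesssim\E|\nabla F_f(u)|^2+N^{-5}.
\end{equation}

\emph{Use of the list.}
The function \(f(G_{\le t},\cdot)\) is determined by the view \(\mathcal V\), and \(|f-1|\le C\epsilon\).
Apply Lemma~\ref{lem:list} to \((f-1)/(C\epsilon)\) on the range of \(\Sigma\), and use \eqref{eq:bessel} when \(|u|>N\).
This yields a list \(\cC\), determined by \(\mathcal V\), with
\[
 \E|\nabla F_f(u)|^2\lesssim\rho L\Bigl\{L\,\E\frac1{1+\dist(u,\cC)^2}+\PP(|u|>N)\Bigr\}.
\]
Every point of \(\cC\) has the form \(\Sigma^{1/2}\theta'/\sigma\).
By Lemma~\ref{lem:view}, the expectation on the right is at most \(\min\{1,CL\sigma^2/\tau_\nu\}\lesssim L\kappa\).
Also \(\E|u|^2\le N\), so \(\PP(|u|>N)\le1/N\lesssim\kappa\).
Since \(N^{-5}\lesssim\rho\kappa\), inequality \eqref{eq:reduced} proves \eqref{eq:goal}.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:vt}

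Let \(D=\sup_{\Omega\in\cO}\Tr(W\Omega)\).
In each of our programs, \(A_l\preceq n_l\Sigma_l/\sigma_l^2\preceq n_l\gamma_l\Omega^{-1}\).
Thus every feasible matrix satisfies
\begin{equation}\label{eq:crude}
 J\preceq\Bigl(1+N\sum_ln_l\Bigr)\Omega^{-1},
 \quad\text{and each program has value at least }\ \frac{D}{1+N\sum_ln_l}.
\end{equation}

Fix a protocol and an estimator.
Projecting in the seminorm \(\|\cdot\|_W\), we may assume that \(\hat\theta\in\Theta\).
For \(\Omega\in\cO\), use the prior \(\cN(0,\Omega/b)\) with \(b=40L\).
The variable \(\theta^\T K_i\theta\) is a weighted sum of chi-square variables with mean at most \(1/b\).
Hence \(\E\exp(b\,\theta^\T K_i\theta/4)\le\sqrt2\), and \(\PP(\theta\notin\Theta)\le2N^{-9}\).
Moreover, \(\E\|\hat\theta-\theta\|_W^4\lesssim D^2\).

The matrix van Trees inequality \cite{GL} states that \(\E(\hat\theta-\theta)(\hat\theta-\theta)^\T\succeq J_T^{-1}\), where \(T\) is the last round.
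Therefore
\[
 \sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|_W^2\ge\Tr(WJ_T^{-1})-CDN^{-4}.
\]
Since \(\tau_\nu(\Sigma,J/b)=b\,\tau_\nu(\Sigma,J)\), membership \(A\in\cA_l^+(J)\) implies \(A/b\in\cA_l^+(J/b)\).
By Theorem~\ref{thm:contraction}, the matrix \(J_T/b\) is feasible at \(\Omega\) for both \(\Phi_T^+\) and \(\Phi_\infty^+\).
For finite \(k\) we may take \(T=k\) by adding empty rounds.
Taking the supremum over \(\Omega\) gives
\[
 \Risk_k(\n)\ge\Phi_k^+(\n)/b-CDN^{-4}.
\]
The remainder is absorbed by \eqref{eq:crude}.

For the second inequality, we show that \(\cA_l^+(J)\subseteq\cA_l(n',J)\) when \(n'=\Lambda\eta_ln_l\) and \(J\succeq\Omega^{-1}\).
Put \(s^2=s_l^2(n',J)\).
Since \(n'\ge\nu_l\),
\[
 \Tr M\le C_0L^3\rho_ln_l^2/s^2\le\rho_ln'^2/s^2 .
\]
It remains to check that \(M\preceq(n'/s^2)I\).
If \(\eta_l\ge\rho_ln_l\), this follows from the first trace bound.
If \(\eta_ln_l\ge\rank\Sigma_l\), then \(s^2=\sigma_l^2\).
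If \(\eta_l\ge\gamma_l\), then \(s^2\le2\eta_l\sigma_l^2\).
In the last two cases it follows from \(M\preceq(n_l/\sigma_l^2)I\).
\qed

\section{Proof of the Upper Bound}\label{app:upper}

We use two facts from \cite{BS}.
Adding \(\cN(0,2\Delta^2/\rho')\) noise to a statistic of sensitivity \(2\Delta\) is \(\rho'\)-zCDP, and budgets add under adaptive composition.

\subsection{Extension of stable statistics}

The following explicit extension is in the spirit of \cite{CD,LRSS}.

\begin{lemma}[Extension]\label{lem:extension}
Let \(F(x_S)\) be a real Borel statistic defined on all subsamples \(S\subseteq[n]\), and let \(\Delta>0\).
There is a Borel statistic \(\widetilde F(x)\) of sensitivity at most \(2\Delta\) that equals \(F(x)\) whenever
\[
 |F(x_S)-F(x)|\le\Delta(n-|S|)\qquad\text{for all }S.
\]
\end{lemma}

\begin{proof}
Put
\[
 V(S)=\max_{S'\subseteq S}\{F(x_{S'})-\Delta|S\setminus S'|\},\qquad
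 U(S)=\min_{S'\subseteq S}\{V(S')+\Delta|S\setminus S'|\},
\]
and \(\widetilde F(x)=U([n])\).
For \(i\in S\), the definitions give \(V(S)\ge V(S\setminus i)-\Delta\) and \(U(S)\le U(S\setminus i)+\Delta\).
Applying the first inequality to those terms of the minimum that contain \(i\) also gives \(U(S)\ge U(S\setminus i)-\Delta\).
Since \(U([n]\setminus i)\) does not depend on \(x_i\), the sensitivity is at most \(2\Delta\).

Under the stated condition, \(U([n])\le V([n])=F(x)\).
Also \(V(S')\ge F(x_{S'})\ge F(x)-\Delta(n-|S'|)\) for every \(S'\), which gives the reverse inequality.
\end{proof}

\subsection{A measurement by one client}

\begin{lemma}[Private linear measurement]\label{lem:measure}
Let \(1\le n\le2N^3\), \(\rho n\ge1/L\) and \(\bar n=\lceil L^4\rceil n\).
A client has \(\bar n\) independent records with \(z\sim\cN(0,I_r)\) and \(y=z^\T u+\sigma\xi\), where \(r\le N\) and \(|u|^2\le4N\sigma^2\).
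Let \(\Pi\) be a given orthogonal projection of rank \(j\le n\), and let \(0\preceq B\preceq I\) satisfy \(\Tr B\le\rho n\).
Put
\[
 s^2=\sigma^2+|(I-\Pi)u|^2 .
\]
There is a \(\rho\)-zCDP mechanism, not depending on \(u\), whose output agrees with probability at least \(1-N^{-8}\) with a random vector \(O\) satisfying
\[
 \E O=B^{1/2}u,\qquad \Cov(O)\preceq\frac{s^2}nI .
\]
\end{lemma}

\begin{proof}
Let \(\widetilde B=\Pi B\Pi+(I-\Pi)B(I-\Pi)\).
Then \(B\preceq2\widetilde B\), \(\widetilde B\preceq I\) and \(\Tr\widetilde B\le\rho n\).
Choose an orthonormal eigenbasis \(\{v\}\) of \(\widetilde B\), with eigenvalues \(b_v\), consisting of \emph{leading} vectors in the range of \(\Pi\) and \emph{tail} vectors in its kernel.
Subscripts \(v\) denote coordinates in this basis.

Let \(F_v\) be the coefficient of \(z_v\) in the least squares regression of \(y\) on the leading coordinates, with \(z_v\) added if \(v\) is a tail vector.
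Let \(F_0=\log(\mathrm{RSS}/\bar n)\), where RSS is the residual sum of squares from the leading coordinates alone.
The same formulas define these statistics on subsamples, with pseudoinverses where necessary.
All statistics are clipped before Lemma~\ref{lem:extension} is applied, so the value \(\log0=-\infty\) causes no difficulty.

\emph{Moments.}
Each regression is a correctly specified Gaussian linear model with noise variance at most \(s^2\).
Hence \(\E F_v=u_v\).
The leading coefficients have covariance \(s^2I/(\bar n-j-1)\).
For the tail coefficients, project the sample space orthogonally to the leading columns.
The tail columns become independent standard normal vectors \(\tilde z_v\) of dimension \(n_0=\bar n-j\), and
\[
 F_v-u_v=|\tilde z_v|^{-2}\Bigl\langle\tilde z_v,\ \sum_{v'\ne v\text{ tail}}u_{v'}\tilde z_{v'}+\sigma\tilde\xi\Bigr\rangle .
\]
The variance is \((s^2-u_v^2)/(n_0-2)\).
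By sign symmetry, the covariance of two distinct tail coefficients is \(u_vu_{v'}\) times the expected squared cosine between \(\tilde z_v\) and \(\tilde z_{v'}\).
It therefore equals \(u_vu_{v'}/n_0\).
The tail block is thus at most \(2s^2I/(n_0-2)\), and the whole vector \(F=\sum_vF_vv\) satisfies
\begin{equation}\label{eq:cov}
 \Cov(F)\preceq(8s^2/\bar n)I .
\end{equation}

\emph{Stability.}
We claim that, with probability at least \(1-N^{-10}\), every subsample \(S\) that omits \(h\le c_1\bar n\) records satisfies
\begin{equation}\label{eq:stable}
 \max_v|F_v(x_S)-F_v(x)|\le C_1sLh/\bar n,\qquad
 |F_0(x_S)-F_0(x)|\le C_1Lh/\bar n .
\end{equation}
Fix \(v\) and \(S\), with \(h\ge1\).
Let \(Q\) and \(Q_S\) be the residual sums of squares of \(z_v\) on the other regressors, in the full sample and in \(S\).
Then \(Q-Q_S\sim\chi_h^2\), and \(Q_S\) is chi-square with at least \(\bar n/2\) degrees of freedom.
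Given the regressors, \(F_v(x_S)-F_v(x)\) is centered Gaussian with variance at most \(s^2(Q_S^{-1}-Q^{-1})\).

We have \(Q_S\ge\bar n/4\) except with probability \(e^{-c\bar n}\).
For small \(c_1\), there are at most \(e^{c\bar n/2}\) sets \(S\) in total.
Except with probability \(N^{-20h}\), we also have \(Q-Q_S\le ChL\), and the standardized Gaussian variable is at most \(C\sqrt{hL}\) in absolute value.
There are at most \(N^{4h}\) sets that omit \(h\) records.
A union bound proves the first part of \eqref{eq:stable}.
The second follows in the same way, because \((\mathrm{RSS}-\mathrm{RSS}_S)/s^2\sim\chi^2_h\) and \(\mathrm{RSS}_S/s^2\sim\chi^2_{n_0-h}\).

The same tail bounds show that, with probability at least \(1-N^{-10}\),
\begin{equation}\label{eq:range}
 \max_v|F_v-u_v|\le s,\qquad -2\le F_0-\log s^2\le1 .
\end{equation}

\emph{A private query.}
To query a statistic on an interval of half-width \(w\) with budget \(\rho'\), first clip it to the interval.
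Then apply Lemma~\ref{lem:extension} with \(\Delta=C_1Lw/\bar n\), and add Gaussian noise with standard deviation
\begin{equation}\label{eq:sd}
 \Delta\sqrt{2/\rho'}\lesssim\frac{w}{L^3n\sqrt{\rho'}} .
\end{equation}
The query is \(\rho'\)-zCDP on all datasets.
Suppose that \eqref{eq:stable} holds, that the interval contains the statistic, and that \(w\ge s\) for \(F_v\) or \(w\ge1\) for \(F_0\).
Then the query returns exactly the statistic plus the noise.
Indeed, the condition of Lemma~\ref{lem:extension} follows from \eqref{eq:stable} when \(h\le c_1\bar n\), and from \(\Delta h\ge2w\) otherwise.

\emph{The mechanism.}
The client performs the following three steps internally.
We describe them on the event that \eqref{eq:stable} and \eqref{eq:range} hold and that every noise variable is at most \(C\sqrt L\) times its standard deviation in absolute value.
This event has probability at least \(1-N^{-8}\).
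\begin{enumerate}
\item Query \(F_0\) with budget \(\rho/3\) on the interval \([\log\sigma^2-2,\ \log\sigma^2-2+2L]\).
By \eqref{eq:sd}, the standard deviation is \(O(L^{-3/2})\), so the noise is at most one in absolute value.
Let \(\log\hat s^2\) be the answer plus three.
Then \(s\le\hat s\le13s\).

\item For each leading \(v\), start from the interval centered at zero with half-width \(2^{\lceil\log_2(3\sqrt N)\rceil}\hat s\), which contains \(F_v\).
Query \(F_v\) with budget \(\rho/(3nL)\), center the interval at the answer, and halve its width.
Repeat until the half-width is \(2\hat s\), which takes at most \(L\) queries.
Each standard deviation is \(O(wL^{-2})\), so every interval contains \(F_v\).
For tail \(v\), the interval \([-2\hat s,2\hat s]\) already contains \(F_v\).

\item For each \(v\) with \(b_v>0\), query \(F_v\) on its final interval with budget \(b_v/(3n)\), and call the answer \(\hat u_v\).
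The noise variance is at most \(C\hat s^2/(L^6nb_v)\).
Set the other coordinates to zero, and release \(B^{1/2}\hat u\).
\end{enumerate}
Each step uses at most \(\rho/3\), on every dataset and for every outcome.

To define \(O\), replace each answer in step 3 by \(F_v\) plus the noise of that step multiplied by \(\min\{1,13s/\hat s\}\).
Call the resulting vector \(\check u\), and put \(O=B^{1/2}\check u\).
On the event above, \(\check u=\hat u\).
The modified noise variables are independent and centered given the data and the first two steps.
Since \(Bv=0\) when \(b_v=0\), we obtain \(\E O=B^{1/2}u\).
By \eqref{eq:cov}, \(\Cov(\widetilde B^{1/2}\check u)\preceq s^2I/(2n)\).
The covariance bound for \(O\) follows from \(B\preceq2\widetilde B\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first prove that
\begin{equation}\label{eq:upper}
 \Risk_k(k\lceil L^4\rceil\n)\lesssim\Phi_k(\n)
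\end{equation}
for \(k\le k_*\) and any integer vector \(\n\) with \(\rho_ln_l\ge1/L\) and \(\sum_ln_l\le2N^3\).

\emph{Following a feasible sequence.}
Fix \(\Omega\in\cO\) and a feasible sequence with \(\Tr(WJ_k^{-1})\le2\Phi_k(\n)\).
Write \(s_{l,t}^2=s_l^2(n_l,J_{t-1})\) and
\[
 A_{l,t}=\frac{n_l}{s_{l,t}^2}\Sigma_l^{1/2}B_{l,t}\Sigma_l^{1/2},
\]
with \(B_{l,t}\) supported on the range of \(\Sigma_l\).
Let \(\Pi_{l,t}\) project onto the first \(\min\{n_l,\rank\Sigma_l\}\) eigenvectors of \(\Sigma_l^{1/2}J_{t-1}^{-1}\Sigma_l^{1/2}\).
Put \(\Gamma_{l,t}=\Sigma_l^{1/2}(I-\Pi_{l,t})\Sigma_l^{1/2}\), so that
\begin{equation}\label{eq:match}
 s_{l,t}^2=\sigma_l^2+\Tr(\Gamma_{l,t}J_{t-1}^{-1}).
\end{equation}

Start from \(\hat\theta_0=0\).
In round \(t\), let \(\theta_{l,t}\) be a projection of \(\hat\theta_{t-1}\) onto \(\Theta\) in the seminorm \(\|\cdot\|_{\Gamma_{l,t}}\).
Client \(l\) applies Lemma~\ref{lem:measure}, with \(\Pi_{l,t}\) and \(B_{l,t}\), to a fresh batch of whitened covariates and residuals \(Y-Z^\T\theta_{l,t}\).
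The parameter of that batch is \(u=\Sigma_l^{1/2}(\theta-\theta_{l,t})\).
For \(\theta\in\Theta\), the definition of \(\gamma_l\) and the convexity of \(\Theta\) give
\[
 |u|^2\le4N\sigma_l^2,\qquad
 s^2\le\sigma_l^2+\|\hat\theta_{t-1}-\theta\|_{\Gamma_{l,t}}^2 .
\]
Let \(O_{l,t}\) be the released vector plus \(B_{l,t}^{1/2}\Sigma_l^{1/2}\theta_{l,t}\).
The server computes
\[
 \hat\theta_t=J_t^{-1}\sum_l\frac{n_l}{s_{l,t}^2}\Sigma_l^{1/2}B_{l,t}^{1/2}O_{l,t}.
\]
The final estimator is a projection of \(\hat\theta_k\) onto \(\Theta\) in \(\|\cdot\|_W\).
Each record enters one \(\rho_l\)-zCDP message, so the protocol is \(\bm\rho\)-zCDP.

\emph{Risk.}
Couple the protocol with the process in which every output is replaced by the vector \(O\) of Lemma~\ref{lem:measure}.
The two agree except with probability \(mkN^{-8}\le N^{-6}\).
In the second process, given the past, the errors of different clients are independent and centered, and
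\[
 \E[\hat\theta_t-\theta\mid\text{past}]=-J_t^{-1}\Omega^{-1}\theta .
\]
Define affine maps on positive semidefinite matrices by \(\mathcal E_0(X)=X\) and
\[
 \mathcal E_t(X)=J_t^{-1}\Bigl[\Omega^{-1}X\Omega^{-1}
 +\sum_l\frac{\sigma_l^2+\Tr\{\Gamma_{l,t}\mathcal E_{t-1}(X)\}}{s_{l,t}^2}A_{l,t}\Bigr]J_t^{-1}.
\]
By induction, \(\E_\theta(\hat\theta_t-\theta)(\hat\theta_t-\theta)^\T\preceq\mathcal E_t(\theta\theta^\T)\) in the second process.
Another induction, using \eqref{eq:match}, gives \(\mathcal E_t(\Omega)=J_t^{-1}\).

The loss of the final estimator is at most \(4D\), with \(D\) as in Appendix~\ref{app:vt}.
Its risk at \(\theta\in\Theta\) is therefore at most \(a(\theta\theta^\T)\), where
\[
 a(X)=\Tr\{W\mathcal E_k(X)\}+4DN^{-6}.
\]
This function is affine and nonnegative on \(\overline{\cO}\).
By \eqref{eq:crude}, \(a(\Omega)\le3\Phi_k(\n)\).

\emph{Removing the prior.}
Let \(\mathcal F\) be the set of nonnegative affine functions \(a\) on \(\overline{\cO}\) for which some \(k\)-round private protocol with these sample sizes has risk at most \(a(\theta\theta^\T)\) throughout \(\Theta\).
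This set is convex, because a protocol can be selected by public randomness without changing the budgets.
We have shown that \(\inf_{a\in\mathcal F}a(\Omega)\le3\Phi_k(\n)\) for \(\Omega\in\cO\).
For \(X\in\overline{\cO}\) and \(\Omega\in\cO\), the midpoint \((X+\Omega)/2\) lies in \(\cO\), and \(a(X)\le2a((X+\Omega)/2)\).
The minimax theorem for continuous biaffine functions on two convex sets, one of them compact \cite{Sion}, now gives
\[
 \inf_{a\in\mathcal F}\max_{X\in\overline{\cO}}a(X)
 =\max_{X\in\overline{\cO}}\inf_{a\in\mathcal F}a(X)\le6\Phi_k(\n).
\]
This proves \eqref{eq:upper}, and hence the first assertion of the theorem.

\emph{Reaching a fixed point.}
We claim that \(\Phi_{k_*}(2\n')\le\Phi_\infty(\n')\).
Let \(J=\Omega^{-1}+\sum_lA_l\) be feasible for the right side.
Put \(\beta_t=\min\{1,2^t/(1+N^4)\}\), and define
\[
 J_0=\Omega^{-1},\qquad J_t=\Omega^{-1}+\beta_t\sum_lA_l\quad(t\ge1).
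\]
Then \(J_t\succeq\beta_tJ\) for all \(t\), where the case \(t=0\) is \eqref{eq:crude}.
Consequently,
\[
 s_l^2(2n_l',J_{t-1})\le s_l^2(n_l',J)/\beta_{t-1}.
\]
Since \(\beta_t\le2\beta_{t-1}\), it follows that \(\beta_tA_l\in\cA_l(2n_l',J_{t-1})\).
The sequence is therefore feasible, and \(J_{k_*}=J\).
Applying \eqref{eq:upper} to \(2\n'\) and using \(2k_*\lceil L^4\rceil\le\Lambda\) completes the proof.
\qed

\section{Derivations for the Applications}\label{app:applications}

\subsection{Tightness of the matrix bound}

The lower bound in Proposition~\ref{prop:tight} follows from the argument of Appendix~\ref{app:vt}, with \cite[Theorem 3.4]{CL} in place of Theorem~\ref{thm:contraction}.
That theorem gives \(M\preceq(n_l/\sigma_l^2)I\) and \(\Tr M\le(e^{2\rho_l}-1)n_l^2/\sigma_l^2\).
The ratio \((e^{2\rho_l}-1)/\rho_l\) is absorbed in the division by \(b\).

For the upper bound, the hypothesis gives \(s_l^2(2n_l,\Omega^{-1})\le2\sigma_l^2\) for every \(\Omega\in\cO\).
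Every allocation allowed in \(\Phi^{\vT}(\n)\) therefore belongs to \(\cA_l(2n_l,\Omega^{-1})\).
Hence \(\Phi_1(2\n)\le\Phi^{\vT}(\n)\), and Theorem~\ref{thm:upper} applies.

\subsection{Isotropic linear regression}

Take \(\Omega=(R^2/d)I\), which lies in \(\cO\) for both the ball and the cube.
For a sequence feasible in \(\Phi_k^+\), put \(e_t=d^2/\Tr J_t\).
Then \(e_0=R^2\).
Since \(d\ge2\nu\), the arithmetic--harmonic mean inequality gives
\[
 \Tr J_t^{-1}\ge e_t,\qquad
 \tau_\nu(I,J_t)\ge\frac{(d-\nu)^2}{\Tr J_t}\ge\frac{e_t}4 .
\]
Summing the trace constraints over clients yields
\[
 \frac1{e_t}\le\frac1{R^2}+\frac1{2\delta_-(\sigma^2+e_{t-1})}.
\]
Thus \(e_t\ge\min\{R^2/2,\ \delta_-(\sigma^2+e_{t-1})\}\).
By induction, \(e_k\ge\frac12\min\{R^2,\ \sigma^2\delta_-+R^2\delta_-^k\}\).
Theorem~\ref{thm:lower} gives the lower bound in Proposition~\ref{prop:iso}.

For the upper bound, every \(\Omega\in\cO\) has \(\Tr\Omega\le R^2\).
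Since \(\rho n\le d\), each client may use \(M=\rho n^2I/\{d\,s_l^2(n,J_{t-1})\}\).
This gives
\[
 \Tr J_t^{-1}\le\delta(\sigma^2+\Tr J_{t-1}^{-1}),
\]
so \(\Phi_k(\n)\le\min\{R^2,\ 2\sigma^2\delta+R^2\delta^k\}\) when \(\delta\le1/2\).
Theorem~\ref{thm:upper} proves the claim for \(k\le k_*\).
For larger \(k\), use only \(k_*\) rounds and note that \(R^2\delta^{k_*}\le N\sigma^2\delta^{k_*}\le\sigma^2\delta\).

\subsection{Clients orthogonal to the target}

Suppose first that \(m_2=0\), and take \(\Omega=\operatorname{diag}(1,R^2I_p/p)\).
Let \(J\) be feasible in \(\Phi_\infty^+\), and let \(h\) be the trace of its \(\beta\) block.
Eigenvalue interlacing and the arithmetic--harmonic mean inequality give
\[
 \tau_\nu(I,J)\ge(p-\nu)^2/h\ge p^2/(4h).
\]
Hence
\[
 h\le\frac{p^2}{R^2}+\frac{4C_0L^3\rho m_1}{p^2}\,h\le\frac{p^2}{R^2}+\frac h2 ,
\]
so \(\tau_\nu(I,J)\ge R^2/8\).
It follows that \(J_{11}\le1+8C_0L^3\rho m_1/R^2\).
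The lower bound in Proposition~\ref{prop:help} follows from \((J^{-1})_{11}\ge1/J_{11}\) and Theorem~\ref{thm:lower}.

Now suppose that \(\rho m_2\ge p^2R^2\), and fix any \(\Omega\in\cO\).
In round one, the clients of the second group have effective noise at most \(2R^2\).
Each of them may therefore use \(M=\rho\operatorname{diag}(0,I_p)/(2pR^2)\).
The \(\beta\) block of \(J_1^{-1}\) then has trace at most \(2p^2R^2/(\rho m_2)\le2\), so \(\tau_1(I,J_1)\le2\).
In round two, each client of the first group may use \(M=(\rho/3)\operatorname{diag}(1,0)\).
Thus \(\Phi_2(\n)\le3/(\rho m_1)\), and Theorem~\ref{thm:upper} gives the upper bound.

\end{document}
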